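# A Short Proof of the Rate Bound for Incremental Convex Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Donahue, Gurvits, Darken, and Sontag on incremental convex approximation. The theorem says that, in a space with modulus of smoothness $\rho(u)\le\gamma u^t$, suitably chosen averages of elements of a bounded set approach any point of its closed convex hull at the rate $n^{-1+1/t}$. We keep the original selection rule and obtain the original bound, with its exact constants, for every $n$.

Earlier proofs treat small errors separately, because the basic smoothness estimate degenerates near the origin. A convexity identity removes the degeneracy and leaves a single induction with no cases. The same argument covers $\epsilon$-greedy sequences and arbitrary moduli of smoothness.

*AMS classification:* 41A25, 41A65, 46B20

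*Key words and phrases:* Banach space, convex combination, greedy approximation, modulus of smoothness

## 1. Introduction

The problem considered here is the approximation of a point $f$ in the closed convex hull of a bounded set $S$ by convex combinations of few elements of $S$. Jones (1992) showed that in a Hilbert space an error $O(n^{-1/2})$ can be reached by adding one element at a time. Donahue, Gurvits, Darken, and Sontag (1997, Theorem 3.5) extended this to spaces with modulus of smoothness of power type, which include $L_p$ for $1<p<\infty$. Their approximants are plain averages, and their bound is explicit. Our aim is to simplify the proof of this result without weakening it.

### 1.1. Incremental Approximants

Throughout, $X\ne\{0\}$ is a real Banach space with modulus of smoothness

$$\rho(u)=\sup_{\|y\|=\|v\|=1}\frac{\|y+uv\|+\|y-uv\|}{2}-1 .$$

The choice $v=y$ shows that $\rho(u)\ge u-1$. A *peak functional* for $s\neq0$ is an $F\in X^*$ with $\|F\|=1$ and $F(s)=\|s\|$.

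We fix a set $S\subset X$, a target $f\in\overline{\mathrm{co}\,S}$, and a number $K>0$ with $\|g-f\|\le K$ for all $g\in S$. Every closed half-space that contains $S$ contains $f$, so

$$\inf_{g\in S}F(g-f)\le0\qquad\text{for all }F\in X^*. \tag{1.1}$$

The scheme starts at a point $f_1\in S$ and sets $f_{n+1}=(nf_n+g_n)/(n+1)$ with $g_n\in S$. It is convenient to write

$$s_n=n(f_n-f),\qquad x_n=g_n-f,\qquad\text{so that}\qquad s_{n+1}=s_n+x_n .$$

The element $g_n$ is chosen so that a peak functional for $s_n$, evaluated at $x_n$, does not exceed a given tolerance.

### 1.2. Earlier Proofs

When $\rho(u)\le\gamma u^t$, the definition of $\rho$ leads to an estimate of the form

$$\|s_{n+1}\|\le\|s_n\|+c\,\|s_n\|^{1-t}. \tag{1.2}$$

The right side tends to infinity as $s_n\to0$. Hence an inductive hypothesis $\|s_n\|\le R_n$ cannot simply be substituted into it. This obstacle has been handled in several ways.

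Donahue et al. (1997) supplement (1.2) with the triangle inequality and analyze the resulting recursion in two cases (their Lemma C.1). To run and to start this recursion they need several lower bounds on $\gamma$, derived from an inequality of Lindenstrauss (Lemma B.3). They also need a further inequality that is checked numerically on two ranges of $t$ (Lemma B.4).

Temlyakov (2005) treats a variant whose tolerances are prescribed in advance; see also (Gasnikov and Temlyakov 2024, Sect. 3.3). There the error is shown to contract when it exceeds a threshold, and a separate lemma on numerical sequences gives the rate with an unspecified constant. Ivanov (2021), using an idea related to (Ivanov and Polovinkin 2012), has a short proof for zero tolerance and a general modulus. He restarts the estimate at the last index at which the partial sum lies below a threshold. For power type this gives the leading factor $2e^2\gamma^{1/t}$, whereas the original theorem has $(2t)^{1/t}\gamma^{1/t}$. Neither argument is aimed at the original statement in full.

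One can also work with a power of the norm, as in the Frank–Wolfe analysis of Combettes and Pokutta (2023) for $\ell_p$. In a general space, the necessary inequality for $\|\cdot\|^t$ must first be deduced from the bound on $\rho$, with a change of constant; compare (Ball, Carlen, and Lieb 1994).

The observation of this paper is that $\|s_n\|$ *may* be replaced on the right of (1.2) by any upper bound $R\ge K$. This is not a consequence of (1.2), but it is easy to see from the vectors: push $s_n$ out to the sphere of radius $R$, use smoothness there, and return by convexity. No threshold, restart, or sequence lemma is then needed.

The other ingredients are known. The use of a peak functional to make the smoothness inequality one-sided is standard and appears in Lemma 3.3 of Donahue et al. The Taylor estimate that closes the induction is the one in their Appendix C. Both are proved below.

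### 1.3. Contents of the Paper

Section 2 contains the complete proof of the theorem. Section 3 applies the same argument to $\epsilon$-greedy sequences (Sect. 3.1) and to arbitrary moduli of smoothness (Sect. 3.2). Appendix A explains why the condition $t\le2$, which is implicit in the original statement, loses nothing.

## 2. Rate Bounds for Moduli of Power Type

We first estimate a single step in an arbitrary space (Lemma 2.1). The rate bound (Theorem 2.2) follows by induction, and is then specialized to $L_p$ (Corollary 2.3).

**Lemma 2.1.** *Suppose that $0<\|s\|\le R$ and $\|x\|\le R$. Let $F$ be a peak functional for $s$, and put $\theta=\|s\|/R$. Then*

$$\|s+x\|\le R+\theta\,\bigl[F(x)+2R\rho(\|x\|/R)\bigr]. \tag{2.3}$$

**Proof.** The point $z=s/\theta$ satisfies $\|z\|=F(z)=R$. Subtracting $\|z-x\|\ge R-F(x)$ from $\|z+x\|+\|z-x\|\le2R+2R\rho(\|x\|/R)$ gives

$$\|z+x\|\le R+F(x)+2R\rho(\|x\|/R).$$

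Now take norms in the identity $s+x=\theta(z+x)+(1-\theta)x$, and use $\|x\|\le R$. $\square$

**Theorem 2.2** (Donahue et al. 1997, Theorem 3.5). *Assume that $\rho(u)\le\gamma u^t$ for all $u\ge0$, where $1<t\le2$. Let $S$, $f$, $K$ be as in Sect. 1.1, and let $\epsilon>0$. Starting from any $f_1\in S$, and for as long as $f_n\ne f$, let $F_n$ be a peak functional for $f_n-f$, choose any $g_n\in S$ with*

$$F_n(g_n-f)\le\frac{2\gamma\,\bigl((K+\epsilon)^t-K^t\bigr)}{n^{t-1}\|f_n-f\|^{t-1}}, \tag{2.4}$$

*and set $f_{n+1}=(nf_n+g_n)/(n+1)$. Then every $f_n$ satisfies*

$$\|f_n-f\|\le\frac{(2\gamma t)^{1/t}(K+\epsilon)}{n^{1-1/t}}\left[1+\frac{(t-1)\log_2n}{2tn}\right]^{1/t}. \tag{2.5}$$

The right side of (2.4) is positive, so by (1.1) a suitable $g_n$ always exists.

**Proof.** Put

$$c=2\gamma(K+\epsilon)^t,\qquad b_n=tn+\tfrac{t-1}{2}\log_2n,\qquad R_n=(cb_n)^{1/t}.$$

Then (2.5) says that $\|s_n\|\le R_n$. By convexity $2^t\le2t$ on $[1,2]$, so $1\le\rho(2)\le2^t\gamma\le2t\gamma$. Hence $K\le R_1\le R_n$ for all $n$, and in particular $\|s_1\|\le R_1$.

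Suppose that $\|s_n\|=\theta R_n$ with $0<\theta\le1$. Lemma 2.1 and (2.4) give

$$\|s_{n+1}\|\le R_n+\theta^{2-t}\,\frac{c-2\gamma K^t}{R_n^{t-1}}+\theta\,\frac{2\gamma K^t}{R_n^{t-1}}\le R_n+\frac{c}{R_n^{t-1}}=R_n\Bigl(1+\frac1{b_n}\Bigr). \tag{2.6}$$

Since $1<t\le2$, Taylor's formula gives $(1+h)^t\le1+th+\frac12t(t-1)h^2$ for $h\ge0$. Together with $b_n\ge tn$ and $(1+1/n)^n\ge2$, this yields

$$b_n\Bigl(1+\frac1{b_n}\Bigr)^t\le b_n+t+\frac{t-1}{2n}\le b_n+t+\frac{t-1}{2}\log_2\Bigl(1+\frac1n\Bigr)=b_{n+1}. \tag{2.7}$$

Thus the right side of (2.6) is at most $R_{n+1}$. $\square$

For $L_p$ one has the classical estimates $\rho(u)\le u^p/p$ when $1<p\le2$, and $\rho(u)\le(p-1)u^2/2$ when $2\le p<\infty$ (Lindenstrauss 1963; Donahue et al. 1997, Lemma B.1). We quote them only to record the following special case.

**Corollary 2.3.** *Let $X=L_p$ with $1<p<\infty$, and take $t$ and $\gamma$ from these estimates. Then the approximants of Theorem 2.2 satisfy (2.5) with $t=\min(p,2)$. The factor $(2\gamma t)^{1/t}$ equals $2^{1/p}$ for $p\le2$ and $(2p-2)^{1/2}$ for $p\ge2$.*

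**Remark.** There are two sources of blow-up in (1.2), namely the smoothness term and the tolerance (2.4). Lemma 2.1 removes the first because $\rho$ is evaluated at $\|x\|/R$ instead of $\|x\|/\|s\|$. It removes the second because $F(x)$ carries the weight $\theta$, which outweighs the growth $\theta^{1-t}$ of the tolerance.

## 3. Other Incremental Schemes

Lemma 2.1 is not tied to the rule (2.4) or to power type. In this section we use it to prove the greedy form of the theorem, and then to recover the estimate of Ivanov (2021).

### 3.1. Greedy Approximants

An $\epsilon$-greedy sequence minimizes the error at step $n$, up to a slack $\epsilon_n$, over the points $(1-\lambda)f_n+\lambda g$ with $g\in S$. The weight $\lambda$ may range over $[0,1]$ or be fixed at $1/(n+1)$. In both cases (3.8) below holds when $\epsilon_n\le\epsilon\gamma/n^t$. The next result therefore gives Theorem 3.7 of Donahue et al. (1997).

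**Theorem 3.1.** *Let $X$, $S$, $f$, $K$, $\epsilon$ be as in Theorem 2.2. If a sequence $(f_n)\subset\mathrm{co}\,S$ satisfies*

$$\|f_{n+1}-f\|\le\inf_{g\in S}\Bigl\|\frac{nf_n+g}{n+1}-f\Bigr\|+\frac{\epsilon\gamma}{n^t},\qquad n=1,2,\ldots, \tag{3.8}$$

*then it satisfies (2.5) for all $n$.*

**Proof.** Keep the notation $s_n=n(f_n-f)$, $c$, $R_n$. Since $f_n\in\mathrm{co}\,S$, we have $\|s_n\|\le nK$ for all $n$, and in particular $\|s_1\|\le R_1$.

Suppose that $\|s_n\|\le R_n$. We may assume that $R_n\le(n+1)K$, since otherwise $\|s_{n+1}\|\le R_n\le R_{n+1}$ already. By Lemma 2.1 and (1.1), or trivially if $s_n=0$,

$$\inf_{g\in S}\|s_n+g-f\|\le R_n+\frac{2\gamma K^t}{R_n^{t-1}}.$$

Since $(1+1/n)^t\le2^t\le2t$ and $t\epsilon K^{t-1}\le(K+\epsilon)^t-K^t$, we also have

$$(n+1)\frac{\epsilon\gamma}{n^t}\le\frac{2\gamma t\epsilon}{(n+1)^{t-1}}\le\frac{2\gamma t\epsilon K^{t-1}}{R_n^{t-1}}\le\frac{c-2\gamma K^t}{R_n^{t-1}}.$$

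Multiplying (3.8) by $n+1$ and inserting these two bounds gives $\|s_{n+1}\|\le R_n+cR_n^{1-t}$. By (2.7), this is at most $R_{n+1}$. $\square$

### 3.2. General Moduli of Smoothness

We now drop the power type assumption and take the tolerance to be zero. This is always possible when $f\in\mathrm{co}\,S$. The function $\rho$ is a supremum of even convex functions vanishing at $0$, so it is convex and nondecreasing on $[0,\infty)$.

**Theorem 3.2.** *In the scheme of Sect. 1.1, suppose that whenever $s_n\ne0$, some peak functional $F_n$ for $s_n$ satisfies $F_n(x_n)\le0$. Then for all $n$ and all $0<u\le1$,*

$$\|f_n-f\|\le\frac{K}{nu}\bigl(1+2\rho(u)\bigr)^{n-1}. \tag{3.9}$$

**Proof.** We have $\|s_1\|\le K/u$. If $\|s_n\|\le R$ and $R\ge K/u$, then $\|s_{n+1}\|\le R(1+2\rho(u))$ by Lemma 2.1, or trivially if $s_n=0$. Induction gives (3.9). $\square$

For a given $n$, let $w=\rho^{-1}(1/n)$. Then $w\le1+\rho(w)\le2$, and $2\rho(w/2)\le1/n$ by convexity. Taking $u=w/2$ in (3.9) yields

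$$\|f_n-f\|\le\frac{2eK}{n\,\rho^{-1}(1/n)}.$$

With $K=\operatorname{diam}S$, this is Theorem 1.1 of Ivanov (2021), with $2e$ in place of $2e^2$.

## A. The Range of the Exponent

The original theorem is stated for $t>1$, and its proof uses the classical fact that $t\le2$ is then automatic (Lindenstrauss 1963). For completeness we verify this directly.

**Lemma A.1.** *If $\dim X\ge2$ and $\rho(u)\le\gamma u^t$ for all $u\ge0$, then $t\le2$.*

**Proof.** Suppose that $t>2$. Take linearly independent unit vectors $y,v$. Put $\phi(\lambda)=\|y+\lambda v\|$ and $m=\inf\phi>0$. By the definition of $\rho$, for $h>0$,

$$D(h):=\sup_{\lambda\in\mathbb R}\bigl[\phi(\lambda+h)+\phi(\lambda-h)-2\phi(\lambda)\bigr]\le2\gamma m^{1-t}h^t .$$

The second difference with step $2h$ at $\lambda$ is the sum of those with step $h$ at the four points $\lambda-h,\lambda,\lambda,\lambda+h$. Hence $D(2h)\le4D(h)$, and so $D(2)\le4^kD(2^{1-k})\to0$ as $k\to\infty$. But $D(2)\ge\|y+2v\|+\|y-2v\|-2\ge2$, a contradiction. $\square$

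In dimension one the condition $t\le2$ has to be imposed, since the theorem is false without it. Indeed, on the real line $\rho(u)=\max(0,u-1)\le\frac4{27}u^3$, and for these values $2\gamma t=8/9$. With $S=\{-1,1\}$, $f=0$, $K=1$, and $\epsilon$ small, (2.5) then fails at $n=1$.

## References

Ball, K., E. A. Carlen, and E. H. Lieb (1994) Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.*, **115**:463–482.

Combettes, C. W., and S. Pokutta (2023) Revisiting the approximate Carathéodory problem via the Frank-Wolfe algorithm, *Math. Program.*, **197**:191–214. arXiv:1911.04415.

Donahue, M. J., L. Gurvits, C. Darken, and E. Sontag (1997) Rates of convex approximation in non-Hilbert spaces, *Constr. Approx.*, **13**:187–220.

Gasnikov, A., and V. Temlyakov (2024) On greedy approximation in complex Banach spaces. arXiv:2408.03214.

Ivanov, G. (2021) Approximate Carathéodory's theorem in uniformly smooth Banach spaces, *Discrete Comput. Geom.*, **66**:273–280. arXiv:1904.06729.

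Ivanov, G., and E. S. Polovinkin (2012) A generalization of the set averaging theorem, *Math. Notes*, **92**:369–374.

Jones, L. K. (1992) A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training, *Ann. Statist.*, **20**:608–613.

Lindenstrauss, J. (1963) On the modulus of smoothness and divergent series in Banach spaces, *Michigan Math. J.*, **10**:241–252.

Temlyakov, V. N. (2005) Greedy-type approximation in Banach spaces and applications, *Constr. Approx.*, **21**:257–292.
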